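# Global Convergence of Proximal Head Averaging for Every Penalty Weight and Arbitrary Client Data: An Unconstrained Feature Model Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Ma and Obuchi (2026) proved that, in an unconstrained feature model of federated regression, the Gram matrix of the shared head converges to a Bures–Wasserstein barycenter. Their theorem sends the proximal weight to zero within every round and requires every client's optimal head to have full rank. We remove both assumptions. For every fixed positive weight, arbitrary client data and every full-rank initialization, the heads themselves converge. The limiting Gram matrix is the unique minimizer of a convex relaxed barycenter objective, even when the ordinary barycenter is not unique. The result covers squared loss, cross-entropy and other analytic losses. Convergence is geometric exactly when the limit is strictly complementary. Otherwise the error is $O(1/t)$ and not $o(1/t)$. We also bound the effect of inexact local training. In the full-rank regression setting, we give an explicit polynomial bound on the number of rounds for every weight, and we recover the earlier theorem as the weight vanishes.

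## 1 Introduction

A federated server builds its next model by averaging the models that its clients have trained (McMahan et al., 2017). When a local objective has many minimizers, this average depends on which ones the clients pick. FedProx steers the choice by penalizing the distance to the broadcast model with a weight $\rho>0$ (Li et al., 2020). Its standard nonconvex analyses take $\rho$ large enough to make the local problems convex, and they guarantee approximate stationarity. They do not say which solution is learned.

Ma and Obuchi (2026) identified the learned solution for regression with private backbones and a shared linear head. They worked in the unconstrained feature model (UFM), where the features are free variables. Their main theorem states that the shared Gram matrix converges to the Bures–Wasserstein (BW) barycenter of the clients' optimal Gram matrices. It assumes that these matrices are positive definite and that each client solves its problem exactly in the limit $\rho\downarrow0$. It therefore does not cover a fixed weight, such as the one in their network experiments. It also excludes a client with a constant target coordinate, or with no more samples than outputs.

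We analyze the algorithm at every fixed $\rho>0$, with no condition on the data. The local problems can then be nonconvex, and the returned Gram matrices change from round to round. We prove that all parameters converge from every full-rank initialization. The limiting Gram matrix does not depend on that initialization: it is the unique minimizer of a convex objective. The proof also applies to classification with missing classes.

We then determine the asymptotic rate for every instance and show that the limit is stable under small errors in the local solutions. Under the data assumptions of Ma and Obuchi, we bound the number of rounds by an explicit polynomial whose linear dependence on $\rho$ is optimal. In that setting the limit lies within $O(\rho)$ of the BW barycenter, which agrees with the error plateau that they observed numerically. For degenerate data, we show that the limits $\rho\downarrow0$ and $t\to\infty$ need not commute.

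## 2 Related work

**Unconstrained feature models.** The UFM was proposed as a model of neural collapse (Mixon et al., 2022; Fang et al., 2021). Its optima are known for balanced classification (Zhu et al., 2021) and multivariate regression (Andriopoulos et al., 2024). Our local optimality test is a proximal version of the spectral certificate used by Zhu et al. The federated model, and the idea of following its Gram matrix through a closed recursion, are due to Ma and Obuchi (2026).

**Federated and factorized optimization.** Averaging proximal steps is a gradient method for the average of the Moreau envelopes (Pathak and Wainwright, 2020; Dinh et al., 2020). Li et al. (2020) and Yuan and Li (2022) give stationarity bounds for nonconvex objectives. In our setting the envelope can have an unbounded gradient as a function of the Gram matrix. Our finite-length argument is the standard Łojasiewicz argument (Absil et al., 2005). The use of a fully supported initialization to rule out nonoptimal limits appears in Chizat and Bach (2018). The closest proof strategy is that of Ru et al. (2026) for the Reimpell–Werner iteration: prove convergence, exclude a singular normalizer, and obtain a dual certificate. The role of strict complementarity in growth and gradient inequalities for squared parametrizations is studied by Ouyang et al. (2024) and Ding (2026).

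**Matrix barycenters.** Álvarez-Esteban et al. (2016) proved convergence of the BW barycenter iteration when at least one input is positive definite. For positive-definite inputs, Chewi et al. (2020) and Sra (2026) give linear rates. Altschuler et al. (2021) and Afham (2026) give dimension-free rates for damped and projected variants. From this line of work we take the passage from spectral bounds and quadratic growth to a rate. These results average a fixed list of matrices, so they do not apply when $\rho>0$. Nguyen et al. (2024) and Yang and Zhang (2026) study a different relaxed barycenter, based on Kullback–Leibler penalties.

## 3 Formulation

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product.

**The local objectives.** There are $M$ clients, with weights $p_m>0$ summing to one. Client $m$ has $N_m$ samples, features $H\in\mathbb R^{P\times N_m}$, a head $U\in\mathbb R^{C\times P}$ with $P\ge C$, and a bias $b\in\mathbb R^C$. Its objective is

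$$
\mathcal L_m(U,b,H)=\ell_m(UH+b\mathbf 1^\top)+\frac{\nu_m}{2}\|H\|^2+\frac{\lambda_W}{2}\|U\|^2+\frac{\lambda_b}{2}\|b\|^2, \tag{1}
$$

where $\nu_m=\lambda_H/N_m$, $\lambda_H,\lambda_W>0$ and $\lambda_b\ge0$. Throughout, one of the following holds.

- **(A)** Every $\ell_m$ is nonnegative and real analytic, with an everywhere positive-definite Hessian. If $\lambda_b=0$, its sublevel sets are bounded.
- **(B)** Every $\ell_m$ is an averaged softmax cross-entropy, and $\lambda_b>0$.

Case (A) includes the squared and log-cosh losses, and the multi-label logistic loss with $\lambda_b>0$. Neither case restricts the targets or labels. In both cases $\mathcal L_m$ has bounded sublevel sets.

**Proximal head averaging.** Fix $\rho>0$. In round $t$, the clients and the server compute

$$
(U_{m,t},b_{m,t},H_{m,t})\in\arg\min\Big\{\mathcal L_m(U,b,H)+\frac\rho2\|U-W_t\|^2\Big\},\qquad
(W_{t+1},b_{t+1})=\sum_mp_m(U_{m,t},b_{m,t}). \tag{2}
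$$

The shared Gram matrix is $G_t=W_tW_t^\top$.

**The relaxed barycenter objective.** The loss (1) is invariant under $(U,H)\mapsto(UQ,Q^\top H)$ for orthogonal $Q$. Hence $f_m(X)=\min_{b,H}\mathcal L_m(U,b,H)$ depends only on $X=UU^\top$. For any factor $W$ of $G$, the BW distance is $d_{\rm BW}(X,G)=\min_{UU^\top=X}\|U-W\|$ (Bhatia et al., 2019). The rescaled average of the local optimal values in (2) is therefore

$$
J_\rho(G)=\sum_mp_m\min_{X\succeq0}\Big\{d_{\rm BW}^2(X,G)+\frac2\rho\big(f_m(X)-\min f_m\big)\Big\}. \tag{3}
$$

This function is nonnegative and continuous, and its sublevel sets are bounded.

**Fully active regression.** The model of Ma and Obuchi has $\ell_m(Z)=\|Z-Y_m\|^2/(2N_m)$ and $\lambda_b=0$. Let $\Sigma_m$ be the sample covariance of the targets $Y_m$. Ridge regression gives

$$
f_m(X)=\frac{\lambda_H}{2}\operatorname{tr}\big[\Sigma_m(X+\lambda_HI)^{-1}\big]+\frac{\lambda_W}{2}\operatorname{tr}X. \tag{4}
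$$

They call the problem *fully active* if $\Sigma_m\succ\lambda_H\lambda_WI$ for all $m$. Then $f_m$ is minimized at $\widehat G_m=\phi(\Sigma_m)\succ0$, where $\phi(\Sigma)=\sqrt{\lambda_H/\lambda_W}\,\Sigma^{1/2}-\lambda_HI$. The BW barycenter of the $\widehat G_m$ is the unique positive-definite solution of

$$
G_\star=\sum_mp_m\big(G_\star^{1/2}\widehat G_mG_\star^{1/2}\big)^{1/2} \tag{5}
$$

(Álvarez-Esteban et al., 2016, Theorem 4.2). We also set $G_{\rm within}=\phi(\sum_mp_m\Sigma_m)$. Full activity is assumed below only where stated.

## 4 Theoretical analysis

### 4.1 The proximal return of each client

Although the local problem is nonconvex, its solution is a positive-definite matrix times the broadcast whenever the broadcast has full rank. Put $\sigma=\rho/(\rho+\lambda_W)\in(0,1)$.

**Lemma 1 (Proximal returns).** *Let $W$ be any broadcast and $G=WW^\top$. All minimizers of client $m$'s problem in (2) have the same residual $R_m(G)=-\nabla\ell_m(UH+b\mathbf 1^\top)$, which is a continuous function of $G\succeq0$. The matrix*

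$$
B_m(G)=\sigma^{-1}I-\frac{R_m(G)R_m(G)^\top}{\rho\nu_m} \tag{6}
$$

*is positive semidefinite, and it is positive definite if $G\succ0$. Whenever $B_m(G)\succ0$, the minimizer is unique and its head is $T_m(G)W$, where $T_m=B_m^{-1}$.*

Appendix A.1 contains the proof. Define

$$
\Omega=\{G\succeq0:\ B_m(G)\succ0\text{ for all }m\},\qquad S(G)=\sum_mp_mT_m(G).
$$

The set $\Omega$ is relatively open and contains every positive-definite matrix. On $\Omega$, the map $S$ is continuous and $S\succeq\sigma I$.

### 4.2 Convergence to the relaxed barycenter

**Theorem 1 (Global convergence for every weight and all data).** *Let $\rho>0$ and $G_0\succ0$.*

1. *Every $G_t$ is positive definite, $W_{t+1}=S(G_t)W_t$, and $G_{t+1}=S(G_t)G_tS(G_t)$.*
2. *The function $J_\rho$ is convex and has a unique minimizer $\bar G_\rho\succeq0$. This is the only $G\in\Omega$ with*
$$
S(G)\preceq I,\qquad S(G)G=G. \tag{7}
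$$
*On each bounded set, $J_\rho(G)-J_\rho(\bar G_\rho)\ge c\|G-\bar G_\rho\|^2$ for some $c>0$.*
3. *We have $G_t\to\bar G_\rho$ and $\sum_t\|W_{t+1}-W_t\|<\infty$. The shared and local heads, the biases and the features all converge.*

*Proof sketch.* Each round lowers $J_\rho$ by at least $\|W_{t+1}-W_t\|^2$, and analyticity turns this into convergence of $W_t$. If the limiting Gram matrix lay outside $\Omega$, then $\det G_t$ would diverge. If the limit of $S(G_t)$ had an eigenvalue above one, the full-rank matrices $W_t$ would diverge. Hence (7) holds at the limit, and an exact expansion of $J_\rho$ shows that the limit is optimal. For uniqueness, the loss controls the directions that the residuals detect, and weight decay controls the others. Appendix A gives the full proof.

The theorem includes weights far too small to make the local problems convex. By (4), the function $f_m(UU^\top)+\frac\rho2\|U-W\|^2$ is nonconvex at $U=0$ whenever $\rho+\lambda_W<\|\Sigma_m\|_{\rm op}/\lambda_H$. In the main network experiments of Ma and Obuchi, convexity would require $\rho\ge0.9$, whereas they use $\rho=10^{-3}$.

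### 4.3 Rates and inexact local training

Call the limit *strictly complementary* if $\bar G_\rho+I-S(\bar G_\rho)\succ0$. This holds in particular when $\bar G_\rho\succ0$.

**Theorem 2 (Sharp rates and stability).** *Let $\rho>0$ and $G_0\succ0$.*

1. *If the limit is strictly complementary, then $\|G_t-\bar G_\rho\|=O(q^t)$ for some $q<1$.*
2. *Otherwise, $0<\limsup_t\,t\,\|G_t-\bar G_\rho\|<\infty$.*
3. *There are $\bar\xi,c>0$, depending on the problem and on $W_0$, with the following property. Suppose that in round $t$ each client returns a head within distance $\xi_t\le\bar\xi$ of an exact one, and put $\xi=\limsup_t\xi_t$. Then*
$$
\limsup_t\|G_t-\bar G_\rho\|\le c\,\xi^{2/3}.
$$
*Under strict complementarity the bound is $c\,\xi$.*

*Proof sketch.* Near the limit, the squared step length is at least a constant times the objective gap to the power $3/2$. Under strict complementarity the power is $1$. This gives all the upper bounds. Without strict complementarity, a vanishing eigenvalue of $G_t$ contracts only at a speed proportional to the current error, which gives the lower bound. See Appendix B.

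In part 3, small errors that tend to zero leave the limit unchanged. They need not be summable.

### 4.4 Communication rounds and the effect of the weight

For fully active regression, the convergence bound is explicit and holds from the first round.

**Theorem 3 (Round complexity for every weight).** *In fully active regression, let $[\alpha,\beta]\subset(0,\infty)$ contain the eigenvalues of $G_0$ and of every $\widehat G_m$. Put*

$$
\kappa=\frac\beta\alpha,\qquad \Gamma=1+\frac{\rho}{\lambda_W}\Big(1+\frac{\lambda_H}{\alpha}\Big).
$$

*Then $\alpha I\preceq\bar G_\rho\preceq\beta I$, and for all $\rho>0$ and $t\ge0$,*

$$
\|G_t-\bar G_\rho\|^2\le 8C\beta^2\kappa^5\exp\Big(-\frac{t-32C\kappa^2\Gamma}{8\kappa^5\Gamma}\Big). \tag{8}
$$

*Proof sketch.* Averaging can lower the smallest eigenvalue of $G_t$. We show that every such loss costs a decrease of $J_\rho$, so this eigenvalue is below $\alpha/2$ in at most $32C\kappa^2\Gamma$ rounds. Every other round contracts the objective gap. See Appendices C.1–C.3.

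The bound does not depend on $M$, $P$ or the sample sizes. Its linear dependence on $\rho$ is necessary. Indeed, $S\succeq\sigma I$ gives $\operatorname{tr}G_t\ge e^{-2t\lambda_W/\rho}\operatorname{tr}G_0$. If $G_0=\beta I$ and all $\widehat G_m=\alpha I$ with $\alpha<\beta$, halving the error thus takes a number of rounds at least proportional to $\rho/\lambda_W$.

**Proposition 1 (Dependence on the weight).**

1. *For arbitrary data, each $f_m$ has a unique minimizer $\widehat G_m$. As $\rho\downarrow0$, the matrices $\bar G_\rho$ stay bounded, and every cluster point minimizes $\sum_mp_md_{\rm BW}^2(\widehat G_m,\cdot)$.*
2. *In fully active regression, $\bar G_\rho=G_\star+O(\rho)$ as $\rho\downarrow0$, and $\bar G_\rho=G_{\rm within}+O(1/\rho)$ as $\rho\to\infty$.*

Appendix C.4 proves this. It also shows that letting $\rho\downarrow0$ in (8) recovers the convergence theorem of Ma and Obuchi.

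## 5 Examples

All examples use the squared loss with $\lambda_b=0$.

**The two limits need not commute.** Let $C=M=2$ and $p_m=1/2$. Take $\Sigma_m=(\lambda_W/\lambda_H)(1+\lambda_H)^2e_me_m^\top$, so that $\widehat G_m=e_me_m^\top$. The barycenter objective is $\operatorname{tr}G+1-\sqrt{G_{11}}-\sqrt{G_{22}}$. Its minimizers are

$$
\frac14\begin{pmatrix}1&r\\ r&1\end{pmatrix},\qquad |r|\le1.
$$

In the limit $\rho\downarrow0$, client $m$ returns its optimal head closest to the broadcast. This head normalizes row $m$ and sets the other row to zero. From the first round on, $G_t$ is the matrix above, with $r$ the cosine between the rows of $W_0$.

For $\rho>0$, the function $J_\rho$ is invariant under changing the sign of a coordinate and under swapping the coordinates. By uniqueness, $\bar G_\rho$ is a multiple of $I$, and it tends to $I/4$ by Proposition 1. Thus every positive weight erases the initial correlation, whereas the vanishing-weight rule keeps it forever.

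**The slow rates occur.** Let $C=P=1$ and $\Sigma_m=\lambda_H\lambda_W$ for all $m$, so that $\bar G_\rho=0$. The return $u$ to a broadcast $w$ satisfies

$$
w=u+\frac{\lambda_W}{\rho}u\Big(1-\frac{\lambda_H^2}{(u^2+\lambda_H)^2}\Big)=u+\frac{2\lambda_W}{\rho\lambda_H}u^3+O(u^5).
$$

Hence $1/G_{t+1}-1/G_t\to4\lambda_W/(\rho\lambda_H)$, and $G_t\sim\rho\lambda_H/(4\lambda_Wt)$. Adding a constant error $\xi>0$ gives an increasing update map with a fixed point $w\asymp\xi^{1/3}$. The exponent $2/3$ in Theorem 2 is therefore optimal.

**The rank condition on $W_0$ cannot be dropped.** In fully active regression with large $\rho$, the response to $W_0=0$ is $U=0$. The iteration then stays at zero, although $\bar G_\rho\succ0$.

## 6 Discussion

**Limitations.** The results concern the UFM with full client participation. We report no network experiments and make no claim about test error. The constants in Theorem 2, including the tolerated error $\bar\xi$, are not explicit. The powers of $\kappa$ in Theorem 3 are not optimized, and methods designed for the ordinary barycenter have better ones.

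**Perspectives.** We do not know whether the term linear in $C$ in the exponent of (8) is necessary. Explicit round bounds for degenerate data, and global convergence with a fixed number of local gradient steps, are also left open.

**Conclusion.** Proximal head averaging has a unique limiting Gram matrix for every positive weight and arbitrary client data. Convergence to the BW barycenter is its vanishing-weight case for fully active regression.

## Appendix A. From proximal returns to the global limit

This appendix proves Lemma 1 and Theorem 1. We write $J=J_\rho$ and drop the client index when one client is fixed. The letter $c$ denotes a positive constant that may change between formulas.

### A.1 The local minimizer

For broadcasts in a bounded set, the minimizers in (2) exist and stay bounded, because they satisfy $\mathcal L\le\mathcal L(0,0,0)+\frac\rho2\|W\|^2$. If $W_n\to W$, every cluster point of minimizers at $W_n$ is a minimizer at $W$.

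Let $z=(U,b,H)$ be a minimizer at $W$. Put $Z=UH+b\mathbf 1^\top$ and $R=-\nabla\ell(Z)$, and define $B$ from $R$ by (6). Stationarity gives

$$
H=U^\top R/\nu,\qquad R\mathbf 1=\lambda_bb,\qquad BU=W. \tag{9}
$$

For any $z'=(U',b',H')$ with output $Z'$, define

$$
\mathcal N(z')=\frac1\rho\Big[2\mathcal D(Z')+\nu\|H'-U'^\top R/\nu\|^2+\lambda_b\|b'-b\|^2\Big],
$$

where $\mathcal D(Z')=\ell(Z')-\ell(Z)+\langle R,Z'-Z\rangle$. Convexity of $\ell$ gives $\mathcal D\ge0$, so $\mathcal N\ge0$. Also $\mathcal N(z)=0$. Substitute $\langle R,Z'\rangle=\langle U'^\top R,H'\rangle+\lambda_b\langle b,b'\rangle$ and complete the squares in $H'$ and $b'$. This yields

$$
\frac2\rho\mathcal L(z')=c_0+\mathcal N(z')+\langle B-I,U'U'^\top\rangle, \tag{10}
$$

with $c_0$ independent of $z'$. Since $W=BU$, the objective $\frac2\rho\mathcal L(z')+\|U'-W\|^2$ exceeds its value at $z$ by

$$
\mathcal N(z')+\langle U'-U,\,B(U'-U)\rangle. \tag{11}
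$$

Suppose first that $W$ has full row rank. By (9), $B$ is invertible and $U$ has full row rank. Compare $z$ with $(UQ,b,Q^\top H)$ for the reflection $Q=I-2yy^\top$, where $y$ is a unit vector. Minimality gives

$$
0\le(Uy)^\top Wy=(Uy)^\top B(Uy).
$$

As $U$ is onto, $B\succeq0$, and hence $B\succ0$.

For arbitrary $W$, approximation by full-rank broadcasts gives one minimizer $z$ with $B\succeq0$. By (11), any other minimizer has $\mathcal N(z')=0$. Then $Z'$ minimizes $\mathcal D$, so $\nabla\ell(Z')=-R$. Thus all minimizers have the same residual. It depends only on $G$, by orthogonal invariance. It is continuous in $G$ by the first paragraph, applied with $W=[G^{1/2},0]$.

If $B\succ0$, then (11) also forces $U'=U$ and $H'=H$. It forces $b'=b$ directly when $\lambda_b>0$, and through strict convexity of $\ell$ otherwise. This proves Lemma 1 and, by induction, part 1 of Theorem 1. ∎

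### A.2 Convexity and descent

Let $G=WW^\top\in\Omega$, and let $G'=W'W'^\top$ be arbitrary. Form $B_m$, $T_m$ and $\mathcal N_m$ at $W$. Let $z_m'$ be a minimizer at $W'$, and put $V_m=U_m'-T_mW'$. Then

$$
\langle B_m-I,U_m'U_m'^\top\rangle+\|U_m'-W'\|^2=\langle V_m,B_mV_m\rangle+\langle I-T_m,G'\rangle.
$$

Together with (10), this gives the exact expansion

$$
J(G')-J(G)=\langle I-S(G),G'-G\rangle+\sum_mp_m\mathcal R_m,\qquad
\mathcal R_m=\mathcal N_m(z_m')+\langle V_m,B_mV_m\rangle\ge0. \tag{12}
$$

So $J$ has a supporting affine function at every positive-definite matrix. By continuity, it is convex on the whole cone. Equation (12) also shows that every solution of (7) minimizes $J$.

Next use the minimizers at $W$ as competitors at $W'$. Their heads have mean $S(G)W$, so the variance identity gives

$$
J(G')\le J(G)-\|(I-S(G))W\|^2+\|W'-S(G)W\|^2. \tag{13}
$$

Along (2), put $d_t=\|W_{t+1}-W_t\|$. Then $J(G_{t+1})\le J(G_t)-d_t^2$. In particular, all iterates are bounded.

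### A.3 Convergence of the heads

We use the gradient inequality of Łojasiewicz (1965). If $\Phi$ is real analytic near $\bar x$, there are $\vartheta\in(0,1)$ and $c>0$ such that $|\Phi(x)-\Phi(\bar x)|^\vartheta\le c\|\nabla\Phi(x)\|$ near $\bar x$. Apply it to

$$
\Phi(W,z_1,\dots,z_M)=\sum_mp_m\Big[\frac2\rho\big(\mathcal L_m(z_m)-\min\mathcal L_m\big)+\|U_m-W\|^2\Big].
$$

Let $x_t$ consist of $W_t$ and the local minimizers at $W_t$. Then $\Phi(x_t)=J(G_t)$. The partial gradients in the $z_m$ vanish, so $\|\nabla\Phi(x_t)\|=2d_t$.

Put $\varepsilon_t=J(G_t)-\lim_jJ(G_j)$. On the compact set of cluster points of $(x_t)$, the function $\Phi$ equals $\lim_jJ(G_j)$. Cover this set by finitely many Łojasiewicz neighborhoods and take the largest exponent. We obtain $\varepsilon_t^\vartheta\le cd_t$ for large $t$.

If some $\varepsilon_t$ vanishes, the sequence is eventually constant. Otherwise, concavity gives

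$$
\varepsilon_t^{1-\vartheta}-\varepsilon_{t+1}^{1-\vartheta}\ge(1-\vartheta)\varepsilon_t^{-\vartheta}d_t^2\ge(1-\vartheta)d_t/c.
$$

Hence $\sum_td_t<\infty$, and $W_t$ converges to some $\bar W$. Put $\bar G=\bar W\bar W^\top$.

### A.4 Optimality of the limit

**Lemma 2 (Growth of full-rank products).** *Let $X_{t+1}=A_tX_t$, where every $X_t$ has full row rank and $A_t\to A\succ0$. Put $a=\|A\|_{\rm op}$ and $\eta_t=\|A_t-A\|_{\rm op}$. There are $t_0$ and $c>0$ such that, for all $t\ge t_0$, we have $4\eta_t<a$ and*

$$
\|X_t\|_{\rm op}\ge c\prod_{j=t_0}^{t-1}(a-2\eta_j).
$$

*Proof.* Let $\Pi$ project onto the top eigenspace of $A$. Let $a'<a$ be the next eigenvalue, or $0$ if there is none. Choose $t_0$ so that $4\eta_t<a-a'$ for $t\ge t_0$. If $\|(I-\Pi)x\|\le\|\Pi x\|$, then

$$
\|\Pi A_tx\|\ge(a-2\eta_t)\|\Pi x\|,\qquad \|(I-\Pi)A_tx\|\le(a'+2\eta_t)\|\Pi x\|.
$$

For $t\ge t_0$, the vector $A_tx$ thus satisfies the same condition as $x$. Since $X_{t_0}$ is onto, we can choose $y$ such that $X_{t_0}y$ is a unit vector in the range of $\Pi$. Iterating the first inequality along $X_ty$ proves the claim. ∎

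Suppose that some $B_m(\bar G)$ is singular. By continuity, $\|T_m(G_t)\|_{\rm op}\to\infty$. Therefore

$$
\det S(G_t)\ge\sigma^{C-1}p_m\|T_m(G_t)\|_{\rm op}\to\infty.
$$

Since $\det G_{t+1}=(\det S(G_t))^2\det G_t$ and $\det G_t>0$, this contradicts boundedness. Hence $\bar G\in\Omega$.

It follows that $S(G_t)\to S(\bar G)$ and $S(\bar G)\bar W=\bar W$. If $\|S(\bar G)\|_{\rm op}>1$, Lemma 2 would make $W_t$ unbounded. So $\bar G$ satisfies (7) and minimizes $J$. The local minimizers at $\bar W$ are unique, so the bounded local variables converge to them.

### A.5 Quadratic growth and uniqueness

Put $\Lambda=I-S(\bar G)$, so that $\Lambda\succeq0$ and $\bar G\Lambda=0$. Let $G'\succeq0$ range over a bounded set, and write $D=G'-\bar G$. Equation (12) at $\bar G$ reads

$$
\varepsilon:=J(G')-J(\bar G)=\langle\Lambda,G'\rangle+\sum_mp_m\mathcal R_m, \tag{14}
$$

and every term is nonnegative. The estimates below are uniform on the bounded set. First,

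$$
\|D\Lambda\|^2=\|G'\Lambda\|^2\le\|G'\|_{\rm op}\|\Lambda\|_{\rm op}\langle\Lambda,G'\rangle=O(\varepsilon).
$$

Fix a client. By (14), $U'=TW'+O(\sqrt\varepsilon)$ and $H'=U'^\top R/\nu+O(\sqrt\varepsilon)$. Since $UH=T\bar GTR/\nu$, we get

$$
Z'-Z=TDTR/\nu+(b'-b)\mathbf 1^\top+O(\sqrt\varepsilon). \tag{15}
$$

We claim that $DTR=O(\sqrt\varepsilon)$.

*Case (A).* The loss is strongly convex on bounded sets, so $\|Z'-Z\|^2=O(\mathcal D(Z'))=O(\varepsilon)$. If $\lambda_b>0$, then $b'-b=O(\sqrt\varepsilon)$ by (14). If $\lambda_b=0$, then $R\mathbf 1=0$, so the two explicit terms on the right of (15) are orthogonal. Either way $TDTR=O(\sqrt\varepsilon)$, and $T$ is invertible.

*Case (B).* Here $b'-b=O(\sqrt\varepsilon)$. The loss depends only on the matrix obtained by centering each column of $Z$, and it is strongly convex on bounded sets of such matrices. So the centered part of $Z'-Z$ is $O(\sqrt\varepsilon)$.

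It remains to bound the column sums. Every residual satisfies $R_m^\top\mathbf 1_C=0$. Hence $T_m\mathbf 1_C=\sigma\mathbf 1_C$ and $\Lambda\mathbf 1_C=(1-\sigma)\mathbf 1_C$. The bound on $D\Lambda$ gives $D\mathbf 1_C=O(\sqrt\varepsilon)$, and (15) then gives $\mathbf 1_C^\top(Z'-Z)=O(\sqrt\varepsilon)$. Thus $Z'-Z=O(\sqrt\varepsilon)$, and the claim follows from (15).

Finally, $I=T_mB_m=\sigma^{-1}T_m-T_mR_mR_m^\top/(\rho\nu_m)$. Multiply on the left by $D$, average over $m$, and use the claim:

$$
D=\sigma^{-1}D(I-\Lambda)+O(\sqrt\varepsilon)=\sigma^{-1}D+O(\sqrt\varepsilon).
$$

Since $\sigma<1$, we obtain $\|D\|^2=O(\varepsilon)$. This is quadratic growth, and it implies that the minimizer is unique. Theorem 1 follows with $\bar G_\rho=\bar G$. ∎

## Appendix B. Rates and stability

This appendix proves Theorem 2. Put $\omega=1$ under strict complementarity and $\omega=3/2$ otherwise.

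### B.1 A gradient inequality and the upper bounds

For $G=WW^\top$, write $D=G-\bar G$ and $\varepsilon=J(G)-J(\bar G)$. We show that for all $G\succeq0$ near $\bar G$,

$$
\|(I-S(G))W\|^2\ge c\,\varepsilon^{\omega}. \tag{16}
$$

Let $Q$ project onto $\ker\bar G$, let $\bar G^+$ be the pseudoinverse, and put $\Xi=\frac12(D\bar G^++Q)$. Then $2\Xi G=D(I-Q)+QD+D\bar G^+D$, so

$$
\Xi G+G\Xi^\top=D+D\bar G^+D.
$$

Equation (12) at $G$ gives $\langle I-S(G),D\rangle\ge\varepsilon$. Moreover, $D\bar G^+D\succeq0$, and $I-S(G)\to\Lambda\succeq0$ as $G\to\bar G$. Near $\bar G$, quadratic growth therefore gives

$$
\langle I-S(G),D\bar G^+D\rangle\ge-o(\|D\|^2)\ge-\varepsilon/2.
$$

Adding these two inequalities yields

$$
\varepsilon/2\le2\langle(I-S(G))W,\,\Xi W\rangle\le2\|(I-S(G))W\|\,\|\Xi W\|.
$$

Now $\|\Xi W\|^2=O(\|D\|^2+\operatorname{tr}QG)$. In all cases, $\operatorname{tr}QG=\operatorname{tr}QD=O(\sqrt\varepsilon)$. Under strict complementarity $Q\preceq c\Lambda$, so (14) gives $\operatorname{tr}QG=O(\varepsilon)$. This proves (16).

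By (13), $\varepsilon_{t+1}\le\varepsilon_t-c\varepsilon_t^\omega$ for large $t$. For $\omega=1$ the decay is geometric. For $\omega=3/2$ we get $\varepsilon_{t+1}^{-1/2}\ge\varepsilon_t^{-1/2}+c/2$ as long as the gaps are positive, so $\varepsilon_t=O(t^{-2})$. Quadratic growth gives the upper bounds in parts 1 and 2.

### B.2 The lower bound

Add (12) for the pairs $(\bar G,G)$ and $(G,\bar G)$. The remainders $\mathcal R_m$ of the first pair satisfy

$$
\sum_mp_m\mathcal R_m\le\|S(G)-S(\bar G)\|\,\|D\|.
$$

The strong convexity used in A.5 and the local Lipschitz continuity of $\nabla\ell_m$ give $\|R_m(G)-R_m(\bar G)\|^2=O(\mathcal R_m)$. Near $\bar G$, the matrix $T_m$ is a smooth function of $R_m$. Hence $\|S(G)-S(\bar G)\|^2=O(\sum_mp_m\mathcal R_m)$. Combining the two bounds gives

$$
\|S(G)-S(\bar G)\|=O(\|D\|).
$$

Suppose that strict complementarity fails. Then $k=\dim\ker\Lambda>\operatorname{rank}\bar G$. Put $\delta_t=\|G_t-\bar G\|$. Apply Lemma 2 to the exterior powers $X_t=\wedge^kW_t$ and $A_t=\wedge^kS(G_t)$. Here $a=1$ and $\eta_t=O(\delta_t)$.

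The number $\|X_t\|_{\rm op}^2$ is the product of the $k$ largest eigenvalues of $G_t$. It is $O(\delta_t)$ by Weyl's inequality, because $\operatorname{rank}\bar G<k$. Consequently, for some $c,c'>0$ and all large $t$,

$$
\delta_t\ge c\exp\Big(-c'\sum_{j<t}\delta_j\Big).
$$

Thus $\exp(c'\sum_{j<t}\delta_j)$ increases by at least $cc'$ in each late round. It follows that $c'\sum_{j<t}\delta_j\ge\log t-O(1)$, so $\limsup_tt\delta_t\ge1/c'$.

### B.3 Inexact returns

Choose $\bar\varepsilon>0$ so that the set $\{J-J(\bar G)\le\bar\varepsilon\}$ lies in $\Omega$ and (16) holds on it. The exact trajectory has gap below $\bar\varepsilon$ at some finite time. The update is continuous at full-rank heads, so the inexact trajectory does too if $\bar\xi$ is small. Within this set, (13) and (16) give

$$
\varepsilon_{t+1}\le\varepsilon_t-c\varepsilon_t^\omega+\xi_t^2,
$$

where now $\varepsilon_t=J(G_t)-J(\bar G)$ along the inexact trajectory.

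For $x>0$ with $x\ge\xi_t$, put $r(x)=(2x^2/c)^{1/\omega}$. If $\varepsilon_t\ge r(x)$, the gap falls by at least $x^2$. Otherwise $\varepsilon_{t+1}\le r(x)+x^2$.

Take $\bar\xi\le1$ small enough that $r(\bar\xi)+\bar\xi^2\le\bar\varepsilon$. The trajectory then stays in the set, and $\limsup_t\varepsilon_t\le r(x)+x^2$ for every $x>\xi$. Let $x\downarrow\xi$ and use quadratic growth. This gives $\limsup_t\|G_t-\bar G\|=O(\xi^{1/\omega})$, which is part 3. ∎

## Appendix C. Explicit bounds and the dependence on the weight

This appendix proves Theorem 3 and Proposition 1. In fully active regression, write $\lambda=\lambda_H$, $\tau=\rho/\lambda_W$ and $A_m=\widehat G_m+\lambda I$. Thus $A_m^2=(\lambda/\lambda_W)\Sigma_m$.

For a broadcast with $G\in\Omega$, let $X=UU^\top$ be client $m$'s returned Gram matrix, and put $A=X+\lambda I$. Since $R=(Y_m-Z)/N_m$, equation (9) gives $R=\lambda A^{-1}\widetilde Y_m/N_m$, where $\widetilde Y_m$ holds the centered targets. By (6),

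$$
K:=A^{-1}A_m^2A^{-1}=I+\tau(I-B),\qquad X=TGT,\qquad G=BXB. \tag{17}
$$

### C.1 Spectral bounds

Let $v$ be a unit eigenvector of $X$ with eigenvalue $x$.

- If $x>\beta$, then $v^\top Kv<1$, so $v^\top Bv>1$. Hence $v^\top Gv\ge x(v^\top Bv)^2>\beta$. Thus $G\preceq\beta I$ implies $X\preceq\beta I$.
- If $x<\alpha$, then $v^\top Kv>1$, so $v^\top Bv<1$ and $\|Tv\|\ge v^\top Tv>1$. Since $x=(Tv)^\top G(Tv)$, it follows that $G\succeq\alpha I$ implies $X\succeq\alpha I$.

The first implication and convexity of the operator norm give $G_t\preceq\beta I$ for all $t$, and hence $\bar G\preceq\beta I$.

For the smallest eigenvalue we need an inequality that can be averaged. The convex function $(\alpha+\lambda)^2/(x+\lambda)^2$ lies above its tangent at $x=\alpha$. Therefore

$$
K\succeq(\alpha+\lambda)^2A^{-2}\succeq I-\frac{2}{\alpha+\lambda}(X-\alpha I).
$$

Put $\gamma=\tau(\alpha+\lambda)/2$ and $\theta=2\alpha+\gamma$. By (17), $X\succeq\alpha I+\gamma(B-I)$. Conjugating by $B$ gives

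$$
G\succeq\alpha B^2+\gamma(B^3-B^2)\succeq\alpha I+\theta(B-I).
$$

The last step holds because the difference is $(B-I)^2[\alpha I+\gamma(B+I)]\succeq0$. Average over the clients and use the operator convexity bound $\sum_mp_mB_m\succeq S(G)^{-1}$. We obtain

$$
G\succeq\alpha I+\theta\big(S(G)^{-1}-I\big). \tag{18}
$$

Since $S(\bar G)\preceq I$, this proves $\bar G\succeq\alpha I$.

### C.2 Counting the ill-conditioned rounds

We first bound $J(G_0)$. Choosing $X=\widehat G_m$ in (3) bounds the $m$th minimum by $\|G_0^{1/2}-\widehat G_m^{1/2}\|^2\le C\beta$. Choosing $X=G_0$ and using (4) bounds it by

$$
\frac1\tau\operatorname{tr}\big[(G_0-\widehat G_m)(G_0+\lambda I)^{-1}(G_0-\widehat G_m)\big]\le\frac{C\beta^2}{\tau(\alpha+\lambda)}=\frac{C\beta\kappa}{\Gamma-1}.
$$

Since $\min\{1,1/(\Gamma-1)\}\le2/\Gamma$, descent gives

$$
\sum_td_t^2\le J(G_0)\le 2C\beta\kappa/\Gamma. \tag{19}
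$$

Put $h=\alpha/\theta$, so that $1/(2\Gamma)\le h\le1/2$. Let $y_t=\alpha/\lambda_{\min}(G_t)$ and $s_t=\lambda_{\min}(S(G_t))$. By (18),

$$
\alpha S(G_t)^{-1}\preceq hG_t+(1-h)\alpha I\preceq\big(h+(1-h)y_t\big)G_t.
$$

Conjugating by $S(G_t)$ yields

$$
y_{t+1}\le\frac{h+(1-h)y_t}{s_t}\le\frac{(1-h/2)\max\{y_t,2\}}{s_t}. \tag{20}
$$

Suppose $s_t<1$, and let $v$ be a corresponding unit eigenvector of $S(G_t)$. Since $\theta\ge\alpha$, (18) gives $v^\top G_tv\ge\alpha/s_t$. Hence

$$
d_t^2\ge(1-s_t)^2\,v^\top G_tv\ge\alpha\big(s_t^{-1/2}-s_t^{1/2}\big)^2\ge\alpha\log^2s_t.
$$

So for every value of $s_t$,

$$
\log\frac1{s_t}\le\frac{d_t}{\sqrt\alpha}\le\frac h4+\frac{d_t^2}{\alpha h}.
$$

Set $u_t=\max\{\log(y_t/2),0\}$. Then

$$
u_{t+1}+\frac h4\,\mathbb 1\{y_{t+1}>2\}\le u_t+\frac{d_t^2}{\alpha h}.
$$

This follows by taking logarithms in (20) when $y_{t+1}>2$, and the left side is zero otherwise. Sum over $t$, and use $y_0\le1$ and (19). The number of rounds with $\lambda_{\min}(G_t)<\alpha/2$ is at most

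$$
\frac{4J(G_0)}{\alpha h^2}\le32C\kappa^2\Gamma.
$$

### C.3 Contraction in the remaining rounds

Form the quantities in (17) at $\bar G$. By C.1, the spectra of $\bar G$ and $X$ lie in $[\alpha,\beta]$, so $K\succeq\kappa^{-2}I$. Testing $\bar G=BXB$ on an eigenvector of $B$ gives $\|B\|_{\rm op}\le\sqrt\kappa$.

Let $0\prec G'\preceq\beta I$, with returned Gram matrix $X'\preceq\beta I$. Put $E=X'-X$ and $A'=X'+\lambda I$. We have the resolvent identity

$$
A'^{-1}=A^{-1}-A^{-1}EA^{-1}+A^{-1}EA'^{-1}EA^{-1}.
$$

Together with (10), (4) and (17), it gives

$$
\mathcal N(z')=\frac2\rho\big(f_m(X')-f_m(X)\big)-\langle B-I,E\rangle=\frac1\tau\operatorname{tr}(KEA'^{-1}E)\ge\frac{\|E\|^2}{\kappa^2\beta(\Gamma-1)}.
$$

Here we used $\tau(\beta+\lambda)\le\beta(\Gamma-1)$.

With $D=G'-\bar G$ and $V=U'-TW'$, we have $E=TDT+U'V^\top+VW'^\top T$. Equivalently,

$$
D=BEB-BU'V^\top B-BVW'^\top.
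$$

Both $U'$ and $W'$ have operator norm at most $\sqrt\beta$. Hence $\|D\|\le\kappa\|E\|+2\sqrt\beta\,\kappa^{3/4}\|B^{1/2}V\|$. By Cauchy–Schwarz,

$$
\|D\|^2\le\beta\big(\kappa^4(\Gamma-1)+4\kappa^{3/2}\big)\mathcal R_m\le L\,\mathcal R_m,\qquad L=4\beta\kappa^4\Gamma.
$$

Let $\varepsilon=J(G')-J(\bar G)$. Averaging over $m$ and using (14) gives $\|D\|^2\le L\varepsilon$. Equation (12) at $G'$ gives $\varepsilon\le\|I-S(G')\|\,\|D\|$. Therefore

$$
\|D\|^2\le L\varepsilon\le L^2\|I-S(G')\|^2. \tag{21}
$$

In a round with $G_t\succeq(\alpha/2)I$, we conclude that

$$
d_t^2\ge\frac\alpha2\|I-S(G_t)\|^2\ge\frac{\alpha}{2L}\varepsilon_t=\frac{\varepsilon_t}{8\kappa^5\Gamma}.
$$

By C.2, at least $t-32C\kappa^2\Gamma$ of the first $t$ rounds are of this kind, and the gap never increases. Finally, $L\varepsilon_0\le8C\beta^2\kappa^5$ by (19). The first inequality in (21) now gives (8). ∎

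### C.4 Small and large weights

*Proof of Proposition 1, part 1.* For a single client, the minimizers of (3) are exactly those of $f_m$. Theorem 1 therefore shows that $\widehat G_m$ is unique.

Put $J_0=\sum_mp_md_{\rm BW}^2(\widehat G_m,\cdot)$. Then $J_\rho\le J_0$, and $J_\rho$ increases as $\rho$ decreases. For fixed $G$, the minimizing matrices $X$ in (3) are bounded and have excess loss $O(\rho)$. They thus tend to $\widehat G_m$, and $J_\rho(G)\to J_0(G)$.

For $\rho\le\rho'$,

$$
J_{\rho'}(\bar G_\rho)\le J_\rho(\bar G_\rho)\le\min J_0.
$$

So $\bar G_\rho$ is bounded as $\rho\downarrow0$, and every cluster point $G$ satisfies $J_{\rho'}(G)\le\min J_0$. Letting $\rho'\downarrow0$ proves the claim.

*Proof of part 2.* Equation (5) gives $\sqrt\alpha\,G_\star^{1/2}\preceq G_\star\preceq\sqrt\beta\,G_\star^{1/2}$. Also $(G_{\rm within}+\lambda I)^2=\sum_mp_mA_m^2$. So both $G_\star$ and $G_{\rm within}$ have spectrum in $[\alpha,\beta]$.

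At any $G$ with spectrum in $[\alpha,\beta]$, the returned $X$ has spectrum in the same interval. By (17), the matrices $B$, $T$ and $K$ are then bounded uniformly in $\tau$ and $G$.

As $\tau\downarrow0$, (17) gives $K=I+O(\tau)$. Hence $A^2=A_m^2+O(\tau)$ and $X=\widehat G_m+O(\tau)$. Solving $X=TGT$ for $T\succ0$ gives

$$
S(G)=G^{-1/2}\sum_mp_m\big(G^{1/2}\widehat G_mG^{1/2}\big)^{1/2}G^{-1/2}+O(\tau). \tag{22}
$$

By (5), $S(G_\star)=I+O(\tau)$. Since $L$ stays bounded, (21) gives $\|G_\star-\bar G_\rho\|=O(\tau)$.

As $\tau\to\infty$, take $G=G_{\rm within}$. Now (17) gives $B=I+O(1/\tau)$ and $X=G+O(1/\tau)$. Hence $\sum_mp_mK_m=I+O(1/\tau)$. Since $T_m=I+(K_m-I)/\tau+O(\tau^{-2})$, we obtain $S(G_{\rm within})=I+O(\tau^{-2})$. As $L=O(\tau)$, (21) gives $\|G_{\rm within}-\bar G_\rho\|=O(1/\tau)$. ∎

*Recovery of the vanishing-weight theorem.* The interval $[\alpha,\beta]$ can be enlarged, so (22) holds uniformly on compact sets of positive-definite matrices. Its leading term is the multiplier in the recursion of Ma and Obuchi. By induction on $t$, our $G_t$ converges to their $t$th iterate as $\rho\downarrow0$. Since $\bar G_\rho\to G_\star$ and $\Gamma\to1$, passing to the limit in (8) shows that their iterates converge to $G_\star$.
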